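# Optimality of Repeated Splitting for Smooth Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split point divides a univariate distribution into its best two clusters. We ask when dividing each cluster again at its own split point, and so on, gives the best $2^m$ clusters at every depth $m$. For a continuously differentiable density $f$ with finite variance, this happens if and only if $f^{-2/3}$ is a polynomial of degree at most two on a bounded support. The statement fails for Lipschitz densities, and we describe all Lipschitz densities whose repeated splits solve the $k$-means equations. Under stronger smoothness and moment conditions, every density outside the quadratic family loses a constant factor, in whatever order the clusters are split.

## 1. Introduction

In this article we examine what happens when the split point of Hartigan (1978) is used more than once. Bharath, Pozdnyakov and Dey (2012) locate this point as a zero of their cross-over function. They note that $k$ clusters require a system of $k-1$ cross-over equations, and they leave that case aside. There is an obvious way to avoid the system: split the population, split each part, and continue. We determine the smooth distributions for which this shortcut gives the right answer.

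The uniform distribution is clearly one of them. The complete list, under the assumptions of Bharath et al., consists of the densities
$$f(x)=(Ax^2+Bx+C)^{-3/2}$$
on bounded intervals. It includes the truncations of Hartigan's heavy-tailed example, in which every point is a split point. The main step is a conservation law. If the repeated splits solve the cross-over system at all depths, then the mass of a cluster times the two distances from its mean to its endpoints is the same for all clusters of a given depth.

The cross-over system goes back to Dalenius (1950), Max (1960) and Lloyd (1982). Its solution is unique for log-concave densities (Trushkin, 1982; Kieffer, 1983). For large $k$ the optimal clusters carry nearly equal shares of $\int f^{1/3}$ (Panter and Dite, 1951; Graf and Luschgy, 2000). Repeated splitting is known as tree-structured quantization (Buzo et al., 1980) and as bisecting $k$-means (Steinbach, Karypis and Kumar, 2000). Chou, Lookabaugh and Gray (1989) studied the pruning of such trees, and Nobel and Olshen (1996) their greedy growth. Brunk and Farvardin (1996) and Sullivan (2004) designed and compared nested scalar quantizers. Equitz and Cover (1991) characterized the sources for which nesting costs nothing in the limit of long blocks. We know of no earlier characterization for scalar partitions, and of no earlier appearance of the family above in this connection.

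The closest results in form come from billiards, for a reason explained in Remark 1. Poritsky (1950) characterized conics by the existence of a parameter in which a continuum of billiard maps act as translations. Glutsyuk (2019) extended this to surfaces of constant curvature and to outer billiards. Those theorems concern other reflection laws and assume a continuum of caustics. Our hypothesis supplies only one trajectory for each power of two, so a different argument is needed.

Section 2 sets out the assumptions and definitions. Section 3 solves the cross-over system for the family above, proves the characterization, treats Lipschitz densities, and shows that other smooth densities lose a constant factor. Section 4 describes what is left open.

## 2. Clustering by Repeated Splitting

### 2.1 Assumptions

Let $W$ have a density $f$ that vanishes outside an open interval $S$, bounded or not. We use the following conditions.

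**A1.** $f$ is positive and continuous on $S$.

**A2.** $EW^2<\infty$.

**A3.** $f$ is continuously differentiable on $S$.

The quantile function $Q$ satisfies $Q'=1/f(Q)$, so these are the conditions of Bharath et al. (2012) without their standardization. A1 and A2 are in force throughout.

### 2.2 Cross-over Functions and Hierarchies

For an interval $I=(a,b)\subset S$, write
$$P(I)=\int_I f,\qquad \mu(I)=\frac1{P(I)}\int_I xf(x)\,dx,\qquad V(I)=\int_I(x-\mu(I))^2f(x)\,dx .$$
The *cross-over function* of $I$ is
$$G_I(t)=\mu(a,t)+\mu(t,b)-2t,\qquad a<t<b .$$
Thus $G_S(Q(p))$ is the function $G(p)$ of Bharath et al. A *split point* of $I$ is a minimizer of $V(a,t)+V(t,b)$. This sum is below $V(I)$ and tends to $V(I)$ at both ends, so a split point exists. Its derivative is $-f(t)[\mu(t,b)-\mu(a,t)]G_I(t)$, so every split point is a zero of $G_I$.

The *error* of a partition of $S$ into $k$ intervals, called cells, is the sum of $V(I)$ over the cells. The least error $V_k$ is attained and is the optimal $k$-means cost (Graf and Luschgy, 2000, Section 4). A partition is *stationary* if it solves the cross-over system, that is,
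$$t-\mu(I)=\mu(I')-t\tag{2.1}$$
whenever adjacent cells $I<I'$ meet at $t$. Optimal partitions are stationary.

A *hierarchy* is a sequence $\mathcal P_0=\{S\},\mathcal P_1,\dots$ in which $\mathcal P_{m+1}$ cuts every cell of $\mathcal P_m$ into two children. The cells of $\mathcal P_m$ have *depth* $m$. We call a hierarchy

- *divisive* if each cut is a zero of the cross-over function of the cell being cut;
- *stationary* if every $\mathcal P_m$ is stationary;
- *optimal* if every $\mathcal P_m$ has error $V_{2^m}$.

Optimal implies stationary, and stationary implies divisive. Repeated splitting always produces a divisive hierarchy. In an optimal hierarchy every cut is a split point of its cell, since otherwise moving it would lower the error. So our question is whether an optimal hierarchy exists.

We call $f$ *conic* if $S$ is bounded and $f=q^{-3/2}$, where $q$ is a polynomial of degree at most two that is positive on $\bar S$.

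**Remark 1.** Let $L(p)=\int_0^pQ$. The mean of a cell is the slope of a chord of $L$. Equation (2.1) says that consecutive slopes satisfy $\mu'=2L'(p)-\mu$. This is the law of elastic reflection from a wall whose position at time $p$ is $L(p)$. For a conic density the graph of $L$ is an arc of a conic, which explains the name.

When $EW=0$, Hartigan's split function equals $L(p)^2/(p(1-p))$. It is constant exactly when the graph is a half-ellipse, which corresponds, up to scale, to the Student density $\frac12(1+x^2)^{-3/2}$. See also Nevzorov, Balakrishnan and Ahsanullah (2003). None of this is used in the proofs.

**Remark 2.** If $f^{-2/3}$ is a polynomial of degree at most two on $S$, then $f$ is conic. On an unbounded $S$ the density would be at least a multiple of $|x|^{-3}$ for large $|x|$, contradicting A2. A zero of the polynomial at an endpoint would make $f$ non-integrable.

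## 3. Main Results

We call $\int_If^{1/3}$ the *$s$-length* of $I$. Lemmas 1–4 and Theorem 1 do not use the normalization $\int f=1$, so they can be applied to the restriction of $f$ to a cell. We begin with a formula for the mean of a cell.

**Lemma 1.** *Let $f$ be positive and $C^2$ on $[a,b]$, an interval of $s$-length $h$. Put $q=f^{-2/3}$, $s=\int_a^xf^{1/3}$ and $\omega(s)=\frac12q''(x(s))$. Then*
$$\mu(a,b)-a=f(a)^{-1/3}\int_0^hZ(s)\,ds,$$
*where $Z$ is positive on $[0,h)$ and satisfies $Z''=\omega Z$, $Z(0)=1$, $Z(h)=0$. The same formula, with $s$ measured from $b$ and $f(b)$ in place of $f(a)$, gives $b-\mu(a,b)$.*

*Proof.* Let $v=dx/ds=f^{-1/3}$. From $v^2=q(x)$ we get $v'=q'(x)/2$ and $v''=\omega v$. Since $f\,dx=v^{-2}ds$, the function
$$v(s)P(x(s),b)=v(s)\int_s^hv^{-2}$$
solves the same equation. Let $Z$ be this function divided by its value at $0$. Then
$$\mu(a,b)-a=\frac1{P(a,b)}\int_a^bP(x,b)\,dx=v(0)\int_0^hZ\,ds .$$
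The last assertion follows by reflection. ∎

For conic densities the cube-root rule of Panter and Dite turns out to be exact for every $k$. Define
$$\tau_\omega(h)=\begin{cases}\kappa^{-1}\tanh(\kappa h/2),&\omega=\kappa^2>0,\\ h/2,&\omega=0,\\ \kappa^{-1}\tan(\kappa h/2),&\omega=-\kappa^2<0.\end{cases}$$

**Theorem 1.** *Let $f=q^{-3/2}$ be conic, with $\omega=q''/2$ and $\Lambda=\int_Sf^{1/3}$. For every $k$, the only stationary partition is the one into cells of equal $s$-length, and*
$$V_k=k\int_0^{\Lambda/k}\tau_\omega(h)^2\,dh .$$
*There is exactly one divisive hierarchy, and it is optimal.*

*Proof.* Let $\sigma''=\omega\sigma$, $\sigma(0)=0$, $\sigma'(0)=1$. In Lemma 1, $Z(s)=\sigma(h-s)/\sigma(h)$. Positivity of $Z$ for the cell $S$ shows that $\kappa\Lambda<\pi$ when $\omega<0$. Hence $\tau_\omega$ is strictly increasing on $[0,\Lambda]$. Integrating $Z$, we find for a cell $(a,b)$ of $s$-length $h$ that
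$$\mu-a=f(a)^{-1/3}\tau_\omega(h),\qquad b-\mu=f(b)^{-1/3}\tau_\omega(h).\tag{3.1}$$
So (2.1) holds exactly when the two cells have equal $s$-length. The stationary partition is therefore unique, and hence optimal.

Next, $\partial V(a,b)/\partial b=(b-\mu)^2f(b)$ and $db/dh=f(b)^{-1/3}$. Together these give $dV/dh=\tau_\omega(h)^2$, which yields $V_k$. Finally, (3.1) shows that a divisive hierarchy halves the $s$-length of every cell. ∎

We turn to the converse. A cell is *interior* if it is neither the first nor the last of its depth. Let $K_m$ be the interval formed by the interior cells of depth $m\ge2$. Its closure is a compact subset of $S$.

**Lemma 2.** *(a) Let $K$ be a bounded interval on which $\log f$ is Lipschitz. In a divisive hierarchy of $K$, the cells of depth $m$ have length between $C^{-1}2^{-m}$ and $C2^{-m}$. Each child has a fraction $\frac12+O(2^{-m})$ of the length of its parent, uniformly over the cells.*

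*(b) If a hierarchy of $S$ is divisive from some depth on, then $K_m\uparrow S$.*

*Proof.* (a) On a cell of length $l$ the density is constant up to a factor $e^{O(l)}$. So both distances from the mean to the endpoints are
$$\tfrac12\,l\,e^{O(l)}.\tag{3.2}$$
By (2.1), the lengths of the two children have ratio $e^{O(l)}$. This ratio is bounded, so lengths decrease geometrically with depth. A child has length $\frac12le^{O(l)}$, and the error terms are summable along a line of descent, uniformly over such lines. Both claims follow.

(b) Let $t_m$ be the largest cut of $\mathcal P_m$, and suppose $t_m\uparrow t<\sup S$. For large $m$,
$$\mu(t_{m+1},\sup S)-t_{m+1}=t_{m+1}-\mu(t_m,t_{m+1}).$$
The right side tends to $0$ and the left side to $\mu(t,\sup S)-t>0$, a contradiction. The lower end is treated in the same way. ∎

For a cell $I=(a,b)$ put
$$J(I)=P(I)\,(\mu(I)-a)\,(b-\mu(I)).$$
Products of mass and length have long served as approximate rules for stratification (Ekman, 1959). The next lemma shows that this product is exactly conserved.

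**Lemma 3.** *Let $K$ be a bounded interval on which $\log f$ is Lipschitz. In a stationary hierarchy of $K$, all cells of the same depth have the same value of $J$.*

*Proof.* If cells $I<I'$ of depth $m$ meet at $t$, let $d_m(t)=\log J(I')-\log J(I)$, and put $H_m=\sum_t|d_m(t)|$. We show that $H_m\le C H_n$ for all $n\ge m$, and then that $H_n\to0$.

*Step 1: comparison of consecutive depths.* For an endpoint $t$ of a cell of depth $m$, let $r_m(t)$ be the distance from $t$ to the mean of that cell. By stationarity, it does not matter which adjacent cell is used. Put
$$\alpha_m(t)=\frac{r_m(t)}{r_{m+1}(t)}-1 .$$
This is positive, and by Lemma 2 and (3.2) it equals $1+O(2^{-m})$ uniformly.

Let $I=(a,b)$ have depth $m$ and be cut at $c$ into $I_1<I_2$. Write $r=r_{m+1}$, $P=P(I)$ and $P_i=P(I_i)$. Since $\mu(I_2)-\mu(I_1)=2r(c)$,
$$\alpha_m(a)r(a)=\mu(I)-\mu(I_1)=\frac{2r(c)P_2}{P},\qquad \alpha_m(b)r(b)=\mu(I_2)-\mu(I)=\frac{2r(c)P_1}{P}.$$
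Put $w(I)=2r(c)^2P_1P_2/P$. As $J(I_1)=P_1r(a)r(c)$ and $J(I_2)=P_2r(c)r(b)$, we obtain
$$\alpha_m(a)=\frac{w(I)}{J(I_1)},\qquad\alpha_m(b)=\frac{w(I)}{J(I_2)}.\tag{3.3}$$
Multiplying the two preceding identities gives $\alpha_m(a)\alpha_m(b)Pr(a)r(b)=2w(I)$. Therefore
$$J(I)=2w(I)\Big(1+\frac1{\alpha_m(a)}\Big)\Big(1+\frac1{\alpha_m(b)}\Big).\tag{3.4}$$

By (3.3), $d_{m+1}(c)=\log\alpha_m(a)-\log\alpha_m(b)$. The derivative of $\log(1+1/\alpha)$ with respect to $\log\alpha$ is $-1/(1+\alpha)$. The mean value theorem thus gives
$$\log\Big(1+\frac1{\alpha_m(b)}\Big)-\log\Big(1+\frac1{\alpha_m(a)}\Big)=\theta(I)\,d_{m+1}(c),\qquad 0<\theta(I)\le\tfrac12+O(2^{-m}).$$

Let $I'$ be the next cell of depth $m$, cut at $c'$. Applying (3.3) on both sides of $b$ gives $d_{m+1}(b)=\log w(I')-\log w(I)$. Hence (3.4) yields
$$d_m(b)=d_{m+1}(b)+\theta(I)\,d_{m+1}(c)+\theta(I')\,d_{m+1}(c').$$
Each new cut occurs in at most two of these equations. So $H_m\le(1+O(2^{-m}))H_{m+1}$, and $H_m\le CH_n$ for all $n\geq m$.

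*Step 2: the limit.* Let $g=\log f$. Consider cells $I<I'$ of depth $n$ that meet at $t$ and have lengths $l,l'$. Let $\beta$ be the average of $g'$ over $I\cup I'$, and put
$$\delta_t=\int_{I\cup I'}|g'-\beta|,\qquad\eta=\delta_t+4^{-n}.$$
On $I\cup I'$ we have $f(x)=f(t)e^{\beta(x-t)+O(\delta_t)}$. Direct integration gives
$$\begin{aligned}
\log P(I')&=\log(f(t)l')+\beta l'/2+O(\eta),\\
\log(\mu(I')-t)&=\log(l'/2)+\beta l'/6+O(\eta),\\
\log(t+l'-\mu(I'))&=\log(l'/2)-\beta l'/6+O(\eta).
\end{aligned}$$
The reflected formulas hold for $I$, with $(l,-\beta)$ in place of $(l',\beta)$. Equation (2.1) now gives $\log(l'/l)=-\beta(l+l')/6+O(\eta)$. Consequently
$$d_n(t)=3\log(l'/l)+\beta(l+l')/2+O(\eta)=O(\eta).$$

It follows that $H_n=O(2^{-n}+\sum_t\delta_t)$. The sum $\sum_t\delta_t$ tends to $0$ when $g'$ is uniformly continuous. Replacing $g'$ by another function changes this sum by at most four times their $L^1$ distance. So it tends to $0$ for every integrable $g'$, and $H_n\to0$. ∎

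Let $D_m=\{j2^{-m}:0\le j\le2^m\}$. For a hierarchy of $K$, let $x(j2^{-m})$, $0\le j\le 2^m$, be the endpoints of the cells of depth $m$ in increasing order. Under the hypotheses of Lemma 2(a), $x$ extends to a bi-Lipschitz map of $[0,1]$ onto $\bar K$.

**Lemma 4.** *Under the hypotheses of Lemma 3, $x$ has a positive Lipschitz derivative $v$, and $f(x(y))v(y)^3$ is constant. There are positive numbers $\alpha_m=1+O(2^{-m})$ such that*
$$v\Big(\frac{y+z}2\Big)=\frac{\alpha_m}2\,\big(v(y)+v(z)\big)\quad\text{for consecutive }y,z\in D_m.\tag{3.5}$$

*Proof.* By Lemma 3 and (3.3), $\alpha_m(t)$ takes the same value at both ends of every cell. It is therefore a constant $\alpha_m$. Put
$$\rho_m=2^{-m-1}\prod_{n\ge m}\frac{1+\alpha_n}2,\tag{3.6}$$
so that $\rho_m=(1+\alpha_m)\rho_{m+1}$ and $2^{m+1}\rho_m\to1$. For $y\in D_m$, the number $v(y)=r_m(x(y))/\rho_m$ does not depend on $m$. For consecutive $y,z\in D_m$,
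$$x(z)-x(y)=\rho_m\big(v(y)+v(z)\big).\tag{3.7}$$
Equating this length with the total length of the two children gives (3.5).

Fix a dyadic $y$, and let $I_n$ be a cell of depth $n$ with endpoint $x(y)$. By (3.2), its length is asymptotic to $2^{-n}v(y)$. Hence
$$8^nJ(I_n)\to \tfrac14 f(x(y))v(y)^3 .$$
By Lemma 3, this limit does not depend on $y$. So $v$ is a constant multiple of $f(x(y))^{-1/3}$, and it extends to a positive Lipschitz function. Summing (3.7) over finer and finer grids gives $x'=v$. ∎

We can now answer the question posed in the Introduction.

**Theorem 2.** *Under A1–A3 the following are equivalent.*

1. *There is a hierarchy in which $\mathcal P_m$ is stationary for all large $m$.*
2. *There is an optimal hierarchy; that is, repeated splitting solves the $2^m$-means problem for every $m$.*
3. *The density is conic.*

*Proof.* Theorem 1 shows that 3 implies 2, and 2 clearly implies 1. Assume 1. Let $K$ be an interior cell deep enough that all partitions from its depth on are stationary. Lemma 4 applies to the descendants of $K$, and A3 makes $v$ differentiable.

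For $y\in D_m\cap(0,1)$ put
$$\Gamma_m(y)=\frac{v(y-2^{-m})+v(y+2^{-m})}{v(y)} .$$
Rule (3.5) gives $\Gamma_{m+1}(y)=\frac{\alpha_m}2(\Gamma_m(y)+2)$. So for $y,z\in D_m\cap(0,1)$ and $n>m$,
$$2^n\big(\Gamma_n(y)-\Gamma_n(z)\big)=2^m\big(\Gamma_m(y)-\Gamma_m(z)\big)\prod_{i=m}^{n-1}\alpha_i .$$
The product has a positive limit. The left side tends to $0$, because differentiability of $v$ gives $\Gamma_n=2+o(2^{-n})$ at both $y$ and $z$. Hence $\Gamma_m$ is constant on $D_m\cap(0,1)$. In other words, there is a number $\omega_m$ with
$$4^m\big[v(y-2^{-m})-2v(y)+v(y+2^{-m})\big]=\omega_mv(y),\qquad y\in D_m\cap(0,1).$$

Multiply by $2^{-m}\varphi(y)$, where $\varphi\in C_c^\infty(0,1)$, and sum by parts. This gives
$$\int v\varphi''+o(1)=\omega_m\Big(\int v\varphi+o(1)\Big).$$
Taking $\varphi\ge0$, not identically zero, shows that $\omega_m$ has a finite limit $\omega_*$. Then $v''=\omega_* v$ in the weak sense, and hence classically. Since $dx=v\,dy$,
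$$\frac{d^2(v^2)}{dx^2}=\frac{2v''}{v}=2\omega_* .$$
As $f^{-2/3}$ is a constant multiple of $v^2$, it is a polynomial of degree at most two on $K$.

It remains to compare two adjacent interior cells of the same large depth. Let their polynomials be $q,\tilde q$, with $\omega=q''/2$ and $\tilde\omega=\tilde q''/2$, and let their $s$-lengths be $h,\tilde h$. By A3, the polynomials agree to first order at the common endpoint. By Theorem 1, every later cut halves $s$-length. So (2.1) and (3.1) at the common endpoint give
$$\tau_\omega(2^{-n}h)=\tau_{\tilde\omega}(2^{-n}\tilde h)\quad\text{for all }n .$$
Since $\tau_\omega(u)=u/2-\omega u^3/24+O(u^5)$, we get $h=\tilde h$ and then $\omega=\tilde\omega$. Thus $q=\tilde q$, and $f^{-2/3}$ is a single polynomial on each $K_m$. Lemma 2(b) and Remark 2 finish the proof. ∎

The next theorem shows that A3 cannot be relaxed to a Lipschitz condition. Rule (3.5) is a multiplicative analogue of the midpoint rule that generates the Takagi class of Hata and Yamaguti (1984). Theorem 2 parallels the fact that the only smooth members of that class are parabolas (Kôno, 1987).

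**Theorem 3.** *The densities with bounded $S$ and Lipschitz $\log f$ that have a stationary hierarchy are exactly those obtained as follows. Choose $v(0),v(1)>0$ and positive numbers $\alpha_m$ with*
$$\sum_m2^m|\alpha_m-1|<\infty .$$
*Define $v$ by (3.5) and continuity, and put*
$$x(y)=x(0)+\int_0^yv,\qquad f(x(y))=\gamma\,v(y)^{-3},$$
*where $\gamma$ is the normalizing constant.*

*For every $N\geq1$, this class contains an $N$-parameter family of log-concave densities with $2^N-1$ corners whose hierarchies are optimal.*

*Proof.* Under (3.5), the slopes of the chords of $v$ over the two halves of $[y,z]$ equal the slope over $[y,z]$ plus and minus
$$2^m(\alpha_m-1)\big(v(y)+v(z)\big).\tag{3.8}$$
If $f$ has a stationary hierarchy, Lemma 4 applies. Starting from $[0,1]$, pass repeatedly to the half with the larger slope. Since $v$ is Lipschitz and bounded away from zero, the series $\sum2^m|\alpha_m-1|$ converges.

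Conversely, suppose the series converges. By (3.5), the values of $v$ at dyadic points are bounded away from $0$ and $\infty$. By (3.8), the slopes are bounded. So $v$ extends to a positive Lipschitz function, and $\log f$ is Lipschitz. Define $\rho_m$ by (3.6), and put $\pi_m=2^{-m}\prod_{n\ge m}\alpha_n^{-1}$. We claim that, for consecutive $y,z\in D_m$,
$$\int_y^zv=\rho_m\big(v(y)+v(z)\big),\qquad\int_y^zv^{-2}=\frac{\pi_m}{v(y)v(z)},\qquad\int_y^zxv^{-2}=\frac{\pi_m\big(x(y)+\rho_mv(y)\big)}{v(y)v(z)} .$$

Each right side equals $2^{-m}$ times the integrand at $y$, up to a uniform error $o(2^{-m})$. It therefore suffices to check that each is additive when $[y,z]$ is halved. For the first two, this follows from (3.5) together with $\rho_m=(1+\alpha_m)\rho_{m+1}$ and $2\pi_{m+1}=\alpha_m\pi_m$. For the third, the first two identities show that the contributions of the halves add up to
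$$\frac{\pi_m\big(x(y)+\rho_{m+1}v(y)\big)}{v(y)v(z)}+\frac{2\rho_{m+1}\pi_{m+1}}{v(z)}=\frac{\pi_m\big(x(y)+\rho_mv(y)\big)}{v(y)v(z)} .$$
This proves the claim. Since $f\,dx=\gamma v^{-2}dy$, the cell $(x(y),x(z))$ has mean
$$x(y)+\rho_mv(y)=x(z)-\rho_mv(z).$$
So the partition with endpoints $x(D_m)$ satisfies (2.1) for every $m$.

For the last assertion, take small $\varepsilon_1,\dots,\varepsilon_N>0$. Let $v$ be the continuous function with $v(0)=\cosh\frac12$ and $v'(0)=-\sinh\frac12$ that solves $v''=v$ off $D_N$ and satisfies
$$v'(y+)-v'(y-)=\varepsilon_mv(y),\qquad y\in D_m\setminus D_{m-1},\quad 1\le m\le N .$$
When all $\varepsilon_m$ vanish, $v(y)=\cosh(y-\frac12)$. By continuity, $v>0$ and $2v'^2<v^2$ for small $\varepsilon_m$.

Inside a dyadic interval of length $2^{-m}$, the equation and its jump conditions depend only on $m$ and are symmetric about the midpoint $u$. Hence $v(u+s)+v(u-s)=2v(u)\chi_m(s)$, where $\chi_m$ is the even solution with $\chi_m(0)=1$. This is (3.5) with $\alpha_m=1/\chi_m(2^{-m-1})$. For $m\geq N$ we have $\alpha_m=1/\cosh2^{-m-1}$, so the series converges.

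Finally, $(\log f)'(x(y))=-3v'(y)/v(y)^2$. The function $v'/v^2$ has derivative $(v^2-2v'^2)/v^3>0$, and it jumps upward at the $2^N-1$ interior points of $D_N$. So $f$ is log-concave and has corners at the corresponding points. A log-concave density has exactly one stationary partition for each $k$ (Trushkin, 1982; Kieffer, 1983). The hierarchy is therefore optimal. ∎

Theorem 2 leaves two possibilities open for a non-conic density. Repeated splitting might still be asymptotically optimal, or it might be improved by splitting some cells more often than others. We exclude both for smoother densities. The following expansion plays a role similar to that of the jet condition of Glutsyuk (2019).

**Lemma 5.** *Let $f\in C^3(S)$ and $q=f^{-2/3}$. Suppose that $(a,t)$ and $(t,b)$ both have $s$-length $h$. As $h\to0$, uniformly for $t$ in compact subsets of $S$,*
$$G_{(a,b)}(t)=-\tfrac1{60}\,q(t)\,q'''(t)\,h^4+o(h^4).$$

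*Proof.* Measure $s$ from $t$, and let $\omega(s)=\frac12q''(x(s))$. Then $\omega$ is $C^1$, and $\omega'(0)=\frac12q'''(t)q(t)^{1/2}$. By Lemma 1,
$$G_{(a,b)}(t)=q(t)^{1/2}\int_0^h\Delta\,ds,\qquad \Delta=Z_+-Z_-,$$
where $Z_\pm''=\omega(\pm s)Z_\pm$, $Z_\pm(0)=1$ and $Z_\pm(h)=0$.

A function that vanishes at $0$ and $h$ is bounded by $h^2/8$ times the supremum of the absolute value of its second derivative. Hence $Z_\pm=1-s/h+O(h^2)$ and $\Delta=O(h^2)$. It follows that
$$\Delta''=\big(\omega(s)-\omega(-s)\big)Z_++\omega(-s)\Delta=2\omega'(0)\,s(1-s/h)+o(h).$$
Two integrations by parts give
$$\int_0^h\Delta\,ds=-\frac12\int_0^hs(h-s)\Delta''\,ds=-\frac{\omega'(0)h^4}{30}+o(h^4),$$
which is the stated expansion. ∎

Fix a divisive hierarchy. Let $T_k$ be the least error of a partition of $S$ into $k$ of its cells, taken at arbitrary depths. This covers every order of splitting and every pruning rule.

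**Theorem 4.** *Suppose that $f\in C^3(S)$ and $E|W|^{2+\delta}<\infty$ for some $\delta>0$. If $f$ is not conic, then*
$$\liminf_{k\to\infty}\frac{T_k}{V_k}>1 .$$
*If $f$ is conic, then $T_k=V_k$ exactly when $k$ is a power of two.*

*Proof.* The second assertion follows from Theorem 1. For the first, we use Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2). Under the moment condition, it states that $\Lambda=\int f^{1/3}$ is finite and $k^2V_k\to\Lambda^3/12$. Let $\lambda$ be the probability measure with density $f^{1/3}/\Lambda$.

Suppose $T_k/V_k\to1$ along a sequence. Let $\mathcal R_k$ attain $T_k$, and let $R_k(x)$ be its cell containing $x$. We discard the countably many cuts of the hierarchy.

*Step 1: the cells have nearly equal $s$-length.* This is a standard argument of high-resolution theory. Each fixed cell $I$ of the hierarchy is eventually a union of cells of $\mathcal R_k$. Otherwise $I$ lies inside one of them, and $T_k\ge V(I)>0$.

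Fix $K=K_m$. By Lemma 2, the cells of $\mathcal R_k$ in $K$ shrink uniformly. They therefore satisfy $V(I)=(1+o(1))\Lambda^3\lambda(I)^3/12$ uniformly. Put $z_I=k\lambda(I)$. There are at most $k$ cells, and $z^3\ge3z-2+z(z-1)^2$. Hence
$$1+o(1)\ \ge\ \frac1k\sum_{I\subset K}z_I^3\ \ge\ 3\lambda(K)-2+\int_K\big(k\lambda(R_k(x))-1\big)^2\,d\lambda(x).$$
Letting $K\uparrow S$ shows that $k\lambda(R_k(x))\to1$ in $\lambda$-probability. After passing to a subsequence, the convergence holds almost everywhere.

*Step 2: deep cuts halve $s$-length exactly.* Again fix $K=K_m$. Let $I_n(x)$ be the cell of depth $n$ containing $x$, and put $\psi_n(x)=2^n\lambda(I_n(x))$. Lemma 2 gives $\psi_{n+1}/\psi_n=1+O(2^{-n})$ uniformly on $K$. So $\psi_n$ has a positive limit $\psi$, and $\psi/\psi_n=1+O(2^{-n})$.

Let $n_k(x)$ be the depth of $R_k(x)$, which tends to infinity. By Step 1, $k2^{-n_k(x)}\psi(x)\to1$ for almost every $x\in K$. For any two such points, $\psi(x)/\psi(x')$ is a positive limit of integer powers of two, and so is itself such a power. On a sufficiently deep cell of $K$, however, $\psi$ varies by a factor less than two. Hence $\psi$ is almost everywhere constant on that cell.

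For a cell $I\subset K$ of depth $n$, counting its descendants gives $\int_I\psi_{n'}^{-1}d\lambda=2^{-n}$ for all $n'\ge n$. In the limit, $\int_I\psi^{-1}d\lambda=2^{-n}$. Applying this to the two children of a sufficiently deep cell shows that they have equal $\lambda$-measure.

*Step 3: conclusion.* The cross-over function of every sufficiently deep cell in $K$ thus vanishes at the point that halves its $s$-length. Apply Lemma 5 to cells shrinking to a point $x\in K$. This gives $q'''(x)=0$. By Lemma 2(b) and Remark 2, $f$ is conic. ∎

### 3.1 Numerical Verification

Take $f(x)=\frac58x^{-3/2}$ on $(1,25)$. Here $\mu(a,b)=\sqrt{ab}$, so all the entries below can be checked by hand.

| Depth | Cuts | Means | Masses | $J$ of each cell | Error |
|---|---|---|---|---|---|
| 0 | none | 5 | 1 | 80 | 80/3 |
| 1 | 9 | 3, 15 | 5/6, 1/6 | 10 | 20/3 |
| 2 | 4, 9, 16 | 2, 6, 12, 20 | 5/8, 5/24, 5/48, 1/16 | 5/4 | 5/3 |

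The first cut, $9$, remains midway between the neighboring means at depth 2, and $J$ is constant at each depth. Since $\omega=0$, Theorem 1 gives $V_k=\operatorname{Var}(W)/k^2$ for every $k$. This skewed distribution therefore has exactly the same optimal errors as a uniform distribution with the same variance.

### 3.2 An Example: Student and Normal Populations

Restrict the density proportional to $(1+x^2)^{-3/2}$ to any interval $(\sinh a,\sinh b)$. By Theorem 1, the optimal $k$ clusters have cuts
$$\sinh\big(a+j(b-a)/k\big),\qquad 1\le j<k,$$
and repeated splitting finds them whenever $k$ is a power of two.

For the standard normal distribution, symmetry and log-concavity make repeated splitting optimal for $k=2$ and $k=4$. The second split is at about $0.98$. In the tables of Max (1960), the corresponding optimal cut moves to $1.05$ for $k=8$ and to $1.10$ for $k=16$. Theorem 4 shows that no later choice of which cells to split can make the relative loss vanish.

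## 4. Discussion

Under A1–A3, Theorem 2 settles when the two-cluster criterion suffices for all $2^m$-cluster problems. The results concern the population, so the loss in Theorem 4 is a feature of the method and not of sampling error.

The other results have limitations. Theorem 4 uses three derivatives of $f$ and gives no explicit lower bound for the loss. We do not know whether one derivative suffices there. Theorem 3 classifies stationary hierarchies, but we have proved optimality only for the conic and the log-concave members of that class. Finally, Step 2 of Lemma 3 uses the Lipschitz condition, and the classification for merely continuous densities remains open.

## References

Bharath, K., Pozdnyakov, V. and Dey, D. K. (2012). Asymptotics of a clustering criterion for smooth distributions. arXiv:1205.2123.

Brunk, H. and Farvardin, N. (1996). Fixed-rate successively refinable scalar quantizers. *Proc. Data Compression Conference*, 250–259.

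Buzo, A., Gray, A. H., Gray, R. M. and Markel, J. D. (1980). Speech coding based upon vector quantization. *IEEE Trans. Acoust. Speech Signal Process.* **28**, 562–574.

Chou, P. A., Lookabaugh, T. and Gray, R. M. (1989). Optimal pruning with applications to tree-structured source coding and modeling. *IEEE Trans. Inform. Theory* **35**, 299–315.

Dalenius, T. (1950). The problem of optimum stratification. *Skand. Aktuarietidskr.* **33**, 203–213.

Ekman, G. (1959). An approximation useful in univariate stratification. *Ann. Math. Statist.* **30**, 219–229.

Equitz, W. H. R. and Cover, T. M. (1991). Successive refinement of information. *IEEE Trans. Inform. Theory* **37**, 269–275.

Glutsyuk, A. (2019). On curves with Poritsky property. arXiv:1901.01881.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730, Springer.

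Hartigan, J. A. (1978). Asymptotic distributions for clustering criteria. *Ann. Statist.* **6**, 117–131.

Hata, M. and Yamaguti, M. (1984). The Takagi function and its generalization. *Japan J. Appl. Math.* **1**, 183–199.

Kieffer, J. C. (1983). Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. *IEEE Trans. Inform. Theory* **29**, 42–47.

Kôno, N. (1987). On generalized Takagi functions. *Acta Math. Hungar.* **49**, 315–324.

Lloyd, S. P. (1982). Least squares quantization in PCM. *IEEE Trans. Inform. Theory* **28**, 129–137.

Max, J. (1960). Quantizing for minimum distortion. *IRE Trans. Inform. Theory* **6**, 7–12.

Nevzorov, V. B., Balakrishnan, N. and Ahsanullah, M. (2003). Simple characterizations of Student's $t_2$-distribution. *The Statistician* **52**, 395–400.

Nobel, A. B. and Olshen, R. A. (1996). Termination and continuity of greedy growing for tree-structured vector quantizers. *IEEE Trans. Inform. Theory* **42**, 191–205.

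Panter, P. F. and Dite, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE* **39**, 44–48.

Poritsky, H. (1950). The billiard ball problem on a table with a convex boundary: an illustrative dynamical problem. *Ann. of Math.* **51**, 446–470.

Steinbach, M., Karypis, G. and Kumar, V. (2000). A comparison of document clustering techniques. *KDD Workshop on Text Mining*.

Sullivan, G. J. (2004). On embedded scalar quantization. *Proc. IEEE ICASSP*.

Trushkin, A. V. (1982). Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions. *IEEE Trans. Inform. Theory* **28**, 187–198.
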